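# Compress and Infill: Every Compressor Is a Masked Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how to turn any compressor into a predictor of masked symbols, using only the code lengths that it reports. On every individual string of length $n$, the total log loss of predicting each symbol from the other $n-1$ is at most the code length of the string plus $\epsilon n$. No training data or probabilistic assumptions are needed. For a fixed alphabet, fixed $\epsilon$ and polynomially bounded code lengths, each prediction takes $n^{O(\log^2 n)}$ calls to the compressor. The same guarantee for next-symbol prediction requires exponentially many calls. We also prove that exponential dependence on a power of $1/\epsilon$ is unavoidable. Applied to reinforcement learning, the result gives policy evaluation and control guarantees that depend on the compressor only through its redundancy.

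## 1 Introduction

General purpose compressors have long been used as learning algorithms, for example in classification (Frank, Chui, and Witten 2000) and clustering (Cilibrasi and Vitányi 2005). *Compress and Control* (CNC; Veness et al. 2015) brought the idea to reinforcement learning. It estimates the value of a state by comparing how well that state compresses under each possible return. These methods share the premise that a program which compresses data well can be made to predict it well.

The analysis of CNC assumes that the compressor already supplies consistent conditional probabilities. A compressor, however, promises only a short code for the whole file. Recovering conditional probabilities from that promise involves summing over exponentially many files. Whether this cost can be avoided depends on what is being predicted.

In *sequential* prediction, each symbol is predicted from its predecessors. Arithmetic coding converts such a predictor into a compressor, and the converse holds when computation is free (Cover and Thomas 2006; Delétang et al. 2024). With only black-box access to the compressor, the converse is intractable, as we recall in Proposition 1.

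In *masked* prediction, each symbol is predicted from all the others. Estimating one unknown return from a file of known ones is a task of this kind. Han's inequality (Han 1978) and the one-inclusion graph (Haussler, Littlestone, and Warmuth 1994) explain why good masked predictors exist, but neither gives an efficient black-box algorithm. The closest algorithmic work is that of Daskalakis and Golowich (2024). They run random walks on a set of strings given by a membership oracle, obtain a predictor slightly better than guessing, and then boost it using independent samples. Related reductions from prediction to distinguishing (Vadhan and Zheng 2012; Vadhan 2017; Kothari and Livni 2018) also draw many independent samples. None are available when the data is a single arbitrary string.

Our main contribution is a quasi-polynomial algorithm whose masked log loss is at most the code length plus $\epsilon n$, on every string simultaneously. To our knowledge, no subexponential black-box algorithm with this guarantee was known. The method maintains conditional codes for random sets of positions, one code for each dyadic density. An identity shows that any excess prediction loss equals a weighted sum of improvements to these codes. The codes can improve only so far, so the average excess is small after logarithmically many rounds.

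## 2 Background

We begin by fixing notation. Logarithms are natural unless marked otherwise.

### 2.1 Markov Decision Processes

We consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, and rewards in a finite subset of $[0,1]$. The $m$-horizon return is the sum of the next $m$ rewards. It lies in a finite set $\mathcal Z\subset[0,m]$. For a stationary policy $\pi$, let $\nu(\cdot\mid s,a)$ be the law of the return when $a$ is taken in $s$ and $\pi$ is followed thereafter. Its mean is $Q^\pi(s,a)$.

### 2.2 Compression and Masked Prediction

Let $\mathcal Z$ be any alphabet of size $q\ge2$. For $z\in\mathcal Z^n$, we write $z_{-i}$ for $z$ with position $i$ hidden, and $z^{i\leftarrow b}$ for $z$ with that position set to $b$.

A compressor is presented as an oracle $\ell:\mathcal Z^n\to[0,B]$. The lengths of a prefix code, measured in nats, satisfy Kraft's inequality $\sum_y e^{-\ell(y)}\le1$. We allow any function $\ell$ and work with its normalization
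$$\bar\ell(z):=\ell(z)+\ln\sum_{y\in\mathcal Z^n}e^{-\ell(y)}.$$
Then $0\le\bar\ell\le B+n\ln q$, and $\bar\ell\le\ell$ for a prefix code. Our algorithm never computes $\bar\ell$.

A *masked predictor* $p$ assigns a distribution $p_i(\cdot\mid z_{-i})$ on $\mathcal Z$ to each pair $(i,z_{-i})$. Its loss is
$$\mathcal L_p(z):=\sum_{i=1}^n-\ln p_i(z_i\mid z_{-i}).$$

### 2.3 Compression-based Value Estimation

CNC sorts past states into buckets by return and action. It scores a new state by the increase in code length when that state is appended to each bucket, and then applies Bayes rule.

Good compression alone does not make this rule work. Take Lempel-Ziv (Ziv and Lempel 1978) with one symbol per state, and with a code length determined by the number of phrases. The phrase boundaries inside a string $w$ are determined by $w$, so the number of phrases in $ws$ is the same for every symbol $s$. The value estimate then ignores the state, even though the compressor is universal.

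## 3 Compression and Infilling

### 3.1 Overview

Our basic operation is a *sweep*, which visits a random set of positions from left to right and resamples each one. Sweeps of higher density are built from those of lower density. The added positions are resampled by simulating the sparser sweep, as in rollout algorithms (Bertsekas, Tsitsiklis, and Wu 1997).

A sweep can also be used for coding: one encodes its output, and then the symbols that it overwrote. This is the bits-back principle of Hinton and van Camp (1993). The link between the two uses is the source of our result. If doubling the density of a sweep fails to double its value, the shortfall is exactly the saving made by the bits-back code.

### 3.2 Transformation

Fix an integer $J\ge1$ and a tolerance $\delta\ge0$. Give the positions independent *levels* $\omega_i\in\{0,\dots,J\}$ with $\mathbb P[\omega_i\ge j]=2^{-j}$ for $0\le j\le J$. Let $I_j:=\{i:\omega_i\ge j\}$, so that $I_0$ contains every position and $I_{J+1}$ is empty.

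**Definition 1.** A function $V(z,\omega)$ is a *$j$-code* if, for all $z$ and $\omega$,
$$\sum_{y\,:\,y=z\text{ outside }I_j}e^{-V(y,\omega)}\le1.$$

In particular, every $j$-code is nonnegative. Suppose that we hold a $j$-code $V_j$ for each $0\le j<J$. Define
$$U_0:=\ell,\qquad U_{j+1}:=\tfrac12(U_j+V_j)\quad(j<J),\qquad U_{J+1}:=U_J. \tag{1}$$

We will construct distributions $f_i^j(\cdot\mid x_{-i},\omega_{<i})$ on $\mathcal Z$. Given $\omega$, the *$j$-sweep* visits $i=1,\dots,n$ while maintaining a current string $x$. If $\omega_i\ge j$, it replaces $x_i$ by a draw from $f_i^{\omega_i}(\cdot\mid x_{-i},\omega_{<i})$. Otherwise it leaves $x_i$ unchanged. Let $Y$ denote the final string, and let $F$ be the sum of the negative log probabilities of the draws.

The $j$-sweep uses only $f^j,\dots,f^J$, and the $(J+1)$-sweep does nothing. We may therefore define $f^j$ for $j=J,\dots,0$ in turn. Let
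$$C_i^j(x,\omega_{<i}):=\mathbb E\,[\,U_{j+1}(Y,\omega)-F\,],$$
where the $(j+1)$-sweep is run from $x$ on positions $i+1,\dots,n$ only, with $\omega_i=j$ and with $\omega_{>i}$ random. Let $\hat C_i^j$ be any fixed function within $\delta$ of $C_i^j$ everywhere, and set
$$f_i^j(b\mid x_{-i},\omega_{<i})\ \propto\ \exp\big(-\hat C_i^j(x^{i\leftarrow b},\omega_{<i})\big). \tag{2}$$

Now fix $z$. Write $\mathbb E_j$ for expectation over $\omega$ and the $j$-sweep started at $z$. Along this sweep, define
$$\lambda_i^j:=-\ln f_i^j(z_i\mid Y_{<i}z_{>i},\,\omega_{<i})\ \ge\ 0.$$
This is the loss of $f^j$ on the original symbol $z_i$, and it is defined whatever the level of $i$. The string $Y_{<i}$ is generated without consulting $\omega_i$. Hence
$$\lambda_i^j\text{ is independent of }\omega_i. \tag{3}$$

Finally, for $j<J$, define
$$V_j^+(z,\omega):=\mathbb E_j\Big[\,V_j(Y,\omega)-F+\sum_{i\in I_j}\lambda_i^j\ \Big|\ \omega\Big]. \tag{4}$$

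We need three lemmas. The first says that (4) is again a code.

**Lemma 1.** *$V_j^+$ is a $j$-code.*

*Proof.* Fix $\omega$ and the symbols outside $I_j$. All strings in this proof agree with those symbols. Let $\phi(y\mid z)$ be the probability that the sweep takes $z$ to $y$. The output determines every draw, so $F=-\ln\phi(Y\mid z)$. Put
$$\psi(z\mid y):=\prod_{i\in I_j}f_i^j(z_i\mid y_{<i}z_{>i},\omega_{<i}).$$
Summing out the $z_i$ in increasing order of $i$ gives $\sum_z\psi(z\mid y)=1$. By Jensen's inequality,
$$e^{-V_j^+(z,\omega)}\le\sum_y\phi(y\mid z)\,e^{-V_j(y,\omega)}\,\frac{\psi(z\mid y)}{\phi(y\mid z)}=\sum_y e^{-V_j(y,\omega)}\,\psi(z\mid y).$$
The sum of the right side over $z$ is at most one. ∎

The second lemma measures the gain from adding the positions of level $j$ to the sparser sweep.

**Lemma 2.** *For $0\le j\le J$,*
$$\mathbb E_j[U_{j+1}(Y,\omega)-F]+\mathbb E_j\sum_{i:\,\omega_i=j}\lambda_i^j\ \le\ \mathbb E_{j+1}[U_{j+1}(Y,\omega)-F]+2n\delta,$$
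*with equality if $\delta=0$.*

*Proof.* Let $h_i$ be the mean of $U_{j+1}(Y,\omega)-F$ when the $j$-sweep is used on positions $1,\dots,i$ and the $(j+1)$-sweep on the rest. The processes defining $h_{i-1}$ and $h_i$ reach position $i$ with the same joint law of $x=Y_{<i}z_{\ge i}$ and $\omega_{\le i}$. They behave differently only if $\omega_i=j$.

In that case, abbreviate $C(b):=C_i^j(x^{i\leftarrow b},\omega_{<i})$, and let $f(b)$ be the distribution (2). The first process keeps $z_i$ and has remaining expected cost $C(z_i)$. The second has remaining expected cost $\sum_b f(b)\,[C(b)+\ln f(b)]$.

By (2), the bracketed quantity varies by at most $2\delta$ as $b$ varies. At $b=z_i$ it equals $C(z_i)-\lambda_i^j$. Therefore
$$\big|\,h_i-h_{i-1}+\mathbb E_j\big[\mathbf 1\{\omega_i=j\}\,\lambda_i^j\big]\big|\le2\delta.$$
Summing over $i$ completes the proof. ∎

Define the *value* of the $j$-sweep at $z$ by
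$$v_j:=\mathbb E_j\,[\,U_j(z,\omega)-U_j(Y,\omega)+F\,].$$
Comparing consecutive values gives the central inequality.

**Lemma 3.** *For every $z$,*
$$\sum_{i=1}^n\mathbb E_J\,\lambda_i^J\ \le\ \bar\ell(z)+\sum_{j<J}2^j\,\mathbb E_\omega\big[V_j(z,\omega)-V_j^+(z,\omega)\big]+6n2^J\delta.$$

*Proof.* Let $j<J$. Since $\mathbb P[\omega_i=j]=\frac12\mathbb P[\omega_i\ge j]$, property (3) gives
$$\mathbb E_j\sum_{i:\,\omega_i=j}\lambda_i^j=\tfrac12\,\mathbb E_j\sum_{i\in I_j}\lambda_i^j.$$
By (1) and (4), the left side of Lemma 2 is therefore
$$\tfrac12\,\mathbb E_j[U_j(Y,\omega)-F]+\tfrac12\,\mathbb E_\omega V_j^+(z,\omega).$$
Subtract both sides of Lemma 2 from $\mathbb E_\omega U_{j+1}(z,\omega)=\frac12\mathbb E_\omega[U_j(z,\omega)+V_j(z,\omega)]$ and multiply by two. This yields
$$2v_{j+1}\le v_j+\mathbb E_\omega\big[V_j(z,\omega)-V_j^+(z,\omega)\big]+4n\delta, \tag{5}$$
which is an identity when $\delta=0$.

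It remains to examine the two extreme levels. For $j=0$, $e^{-F}$ is the probability of $Y$ given $\omega$. Jensen's inequality gives $\mathbb E_0[F-\ell(Y)]\le\ln\sum_y e^{-\ell(y)}$, so $v_0\le\bar\ell(z)$.

For $j=J$, the $(J+1)$-sweep does nothing and $U_{J+1}=U_J$. Lemma 2 and (3) give
$$2^{-J}\sum_i\mathbb E_J\,\lambda_i^J\le v_J+2n\delta.$$
Multiply (5) by $2^j$, sum over $j<J$, and insert these two bounds. ∎

When $2^J$ is much larger than $n$, the $J$-sweep rarely changes anything. The left side of Lemma 3 is then essentially the loss of a masked predictor on $z$ itself.

### 3.3 Masked Prediction

The algorithm repeats the transformation so that the middle term of Lemma 3 telescopes. For $\epsilon\in(0,1]$, set
$$N:=\frac{nq(B+1)}{\epsilon},\qquad J:=\lceil\log_2 8N\rceil,\qquad D:=\Big\lceil\frac{4J\ln q}{\epsilon}\Big\rceil,$$
$$\delta:=\frac{\epsilon\,2^{-J}}{40},\qquad \Gamma:=\max\{B,\ n\ln q+\ln(1/\delta)\}.$$

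> **Algorithm 1: Masked prediction from code lengths**
>
> **Require:** oracle $\ell$, accuracy $\epsilon$, number of simulations $M$
>
> 1. Set $V_j(z,\omega):=|I_j|\ln q$ for each $j<J$.
> 2. For $r=1,\dots,D$:
>    - (a) Define $U_0,\dots,U_{J+1}$ by (1), and then $f^J,\dots,f^0$ by (2).
>    - (b) Let $p_i^r(\cdot\mid z_{-i})$ be the average of $f_i^J(\cdot\mid z_{-i},\omega_{<i})$ over $M$ draws of $\omega_{<i}$, conditioned on all these levels being below $J$.
>    - (c) For each $j<J$, replace $V_j$ by $\min\{\hat V_j^+,\Gamma\}+2\delta$, where $\hat V_j^+$ estimates (4).
> 3. Return $p:=\frac1D\sum_{r=1}^D p^r$.

**Implementation.** The steps define subroutines, which are evaluated recursively on demand. Each estimate $\hat C^j$ or $\hat V_j^+$ is an average over $M$ simulations of the sweep in its definition. A simulation is driven by a seed that holds one level and one uniform variable per position. The seeds of each subroutine are drawn once and reused at every argument, as are the draws in step (b). Every subroutine is thus a fixed function. We count real arithmetic, including $\exp$ and $\ln$, at unit cost.

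Call the seeds *good* if, in every round and at every argument, the following are within $\delta$ of the expectations they estimate: $\hat C^j$, $\hat V_j^+$, and the average of $-\ln f_i^J(b\mid z_{-i},\omega_{<i})$ over the draws in step (b). Each expectation refers to the subroutines actually constructed before it, so approximation errors do not compound.

**Lemma 4.** *For some $M=N^{O(1)}$, the seeds are good with probability at least $1-2^{-N}$. With good seeds, every $V_j$ is a $j$-code with values in $[0,\Gamma+1]$.*

*Proof.* We proceed through the subroutines in order, conditioning on the earlier seeds being good. The initial $V_j$ has the stated properties. After an accurate update, Lemma 1 bounds the sum in Definition 1 by
$$e^{-2\delta}\big(e^{\delta}+q^ne^{-\Gamma}\big)\le e^{-\delta}(1+\delta)\le1.$$
The new function is therefore a $j$-code, and it is at most $\Gamma+1$.

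Consequently $U_j\in[0,\Gamma+1]$. Each draw has entropy at most $\ln q$, so $C_i^j\in[-n\ln q,\,\Gamma+1]$. Equation (2) then gives $0\le-\ln f_i^j\le3\Gamma+3$.

Thus every quantity being averaged is bounded in absolute value by $N^{O(1)}$, and so is $1/\delta$. There are $O(DJ)$ subroutines, each with at most $nq^{n+1}(J+1)^n$ arguments. Hoeffding's inequality and a union bound give the result. ∎

### 3.4 Analysis

We can now state the main result.

**Theorem 1.** *Let $\ell:\mathcal Z^n\to[0,B]$ be arbitrary and let $\epsilon\in(0,1]$. With probability at least $1-2^{-N}$, Algorithm 1 returns a masked predictor satisfying*
$$\sum_{i=1}^n-\ln p_i(z_i\mid z_{-i})\ \le\ \bar\ell(z)+\epsilon n\qquad\text{for all }z\in\mathcal Z^n.$$
*Each prediction takes $\exp\big(O(\epsilon^{-1}\ln q\,\ln^3N)\big)$ operations and calls to $\ell$.*

*Proof.* Suppose that the seeds are good, and fix $z$. The new code in step (c) is at most $V_j^++3\delta$. We may therefore substitute it for $V_j^+$ in Lemma 3, if we raise the error term to $9n2^J\delta=9\epsilon n/40$.

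Now average over the $D$ rounds. The differences between successive codes telescope. The final codes are nonnegative, and the initial ones satisfy $2^j\,\mathbb E_\omega V_j=n\ln q$. Writing $\lambda_{i,r}$ for $\lambda_i^J$ in round $r$, we obtain
$$\frac1D\sum_{r,i}\mathbb E_J\,\lambda_{i,r}\ \le\ \bar\ell(z)+\frac{Jn\ln q}{D}+\frac{9\epsilon n}{40}\ \le\ \bar\ell(z)+\frac{19\epsilon n}{40}. \tag{6}$$

Let $E_i$ be the event that $\omega_1,\dots,\omega_{i-1}$ are all below $J$. On $E_i$, the $J$-sweep has $Y_{<i}=z_{<i}$. Moreover $\mathbb P[E_i]\ge1-n2^{-J}\ge\frac12$. Convexity of $-\ln$, goodness of the seeds and nonnegativity of $\lambda_{i,r}$ give
$$-\ln p_i^r(z_i\mid z_{-i})\le\mathbb E_J[\lambda_{i,r}\mid E_i]+\delta\le(1+2n2^{-J})\,\mathbb E_J\,\lambda_{i,r}+\delta.$$

The right side of (6) is at most $B+n\ln q+n\le\epsilon N$. The extra factor $1+2n2^{-J}$ therefore adds at most $2n2^{-J}\epsilon N\le\epsilon n/4$. Also $n\delta\le\epsilon n/40$. One more use of convexity, over the rounds, proves the loss bound.

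Each evaluation of a subroutine makes $N^{O(1)}$ calls to earlier subroutines or to $\ell$. The recursion has depth $O(DJ)=O(\epsilon^{-1}\ln q\,\ln^2N)$, which gives the running time. ∎

We next give two lower bounds. Both use $q=2$ and functions $\ell\le(n+1)\ln2$ that satisfy Kraft's inequality. The first is a standard needle-in-a-haystack argument, and shows why Theorem 1 has no sequential counterpart. Call a prediction an *error* if it gives the true bit probability at most $\frac12$.

**Proposition 1.** *For any sequential predictor making at most $2^{n/2-2}$ calls per prediction, there are $\ell$ and $z$ with $\ell(z)=\ln2$ on which its expected total log loss is at least $\frac14\lfloor n/2\rfloor\ln2$.*

*Proof.* Draw $z$ uniformly. Let $\ell$ equal $\ln2$ at $z$ and $(n+1)\ln2$ elsewhere. For $i\le n/2$, run the predictor on $z_{<i}$ with the constant oracle $(n+1)\ln2$. This run errs with probability at least $\frac12$, and it queries $z$ with probability at most $\frac14$. Unless it queries $z$, it coincides with the real run. The real run thus errs with probability at least $\frac14$. ∎

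The second bound shows that the dependence on $\epsilon$ in Theorem 1 cannot be made polynomial.

**Theorem 2.** *There are $c>0$ and pairs $(n,\epsilon)$, with $\epsilon\to0$ and $n\le\epsilon^{-2}$, for which the following holds. Suppose that, for each such $\ell$ and each $z$, a randomized masked predictor achieves $\mathcal L_p(z)\le\ell(z)+\epsilon n$ with probability at least $0.95$. Then some prediction makes at least $\exp(\epsilon^{-c})$ calls.*

*Proof.* For a large integer $t$, put $n=t^{16}$, $\epsilon=t^{-13}/40$, $w=4t$ and $h=tw$.

*A graph of large girth.* We first find an induced subgraph $\mathcal G$ of the $n$-cube with minimum degree at least $t^3$ and girth above $2h+2$. Keep each vertex independently with probability $\alpha=8t^3/n$. Then delete all vertices on cycles of length at most $2h+2$ in the kept graph.

The steps of a closed walk can be paired so that paired steps use the same coordinate. Hence at most $(kn)^k$ cycles of length $2k$ pass through a given vertex, and at most $k^{k+1}n^{k-1}$ of them use a given coordinate. Given that both ends of an edge are kept, the expected number of short cycles through a specified end is at most
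$$\sum_{k=2}^{h+1}\Big[(kn)^k\alpha^{2k-1}+k^{k+1}n^{k-1}\alpha^{2k-2}\Big]=\sum_{k=2}^{h+1}k(n\alpha+k)(kn\alpha^2)^{k-1}=O(1/t).$$
So in expectation at least $\alpha^2n2^{n-2}=2t^3\alpha2^n$ edges survive, while at most $\alpha2^n$ vertices do. Some outcome therefore has more than $t^3$ edges per vertex. Repeatedly removing vertices of degree below $t^3$ leaves a nonempty graph $\mathcal G$.

*The compressor.* Give each vertex $u$ an independent rank $\rho(u)$. The rank equals each of $1,\dots,t-1$ with probability $1/(2t)$, and equals $t$ otherwise. Draw a uniform directed edge $(z,z')$ of $\mathcal G$, and let $i$ be its coordinate.

Let $\mathcal C$ consist of the vertices $y$ at graph distance less than $h$ from $z$ such that
$$\operatorname{dist}(u,y)<w\rho(u)\quad\text{for every }u\ne z\text{ on the shortest path from }z\text{ to }y.$$
Then $|\mathcal C|\le n^h$. Let $\ell$ equal $\ln(2n^h)$ on $\mathcal C$ and $(n+1)\ln2$ elsewhere.

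We have $\ell(z)+\epsilon n=t^3/40+o(t^3)$, so a successful predictor makes at most $t^3/20$ errors on $z$. Given $z$ and the ranks, $i$ is uniform over at least $t^3$ positions. The probability of an error at $i$ is therefore at most $\frac1{20}+\frac1{20}=\frac1{10}$.

*Hiding the direction.* Regard the neighborhood of the edge as two trees, rooted at $z$ and $z'$. Define $\mathcal C'$ by applying the rule above within each tree, using its own root. This set does not depend on the direction of the edge. If $\rho(z')=t$, then $\mathcal C$ and $\mathcal C'$ differ only at depth $h-1$.

Suppose that the predictor makes at most $T$ calls, and run it with $\mathcal C'$ in place of $\mathcal C$. Replace each query to a tree vertex by queries down the path to it, stopping at the first nonmember. At most $hT$ nonroot members are found. Call a nonroot vertex $u$ *$k$-tested* if a member is found at distance $kw-1$ below it. Let $X_k$ count these vertices.

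Until $u$ is $k$-tested, no query is made at distance $kw$ or more below it. So, with the other ranks and the predictor's coins fixed, whether $u$ becomes $k$-tested is the same for all values $\rho(u)\ge k$. It cannot happen if $\rho(u)<k$. For $k<t$, a $k$-tested vertex therefore has rank exactly $k$ with conditional probability at least $1/(2t)$.

No $k$-tested vertex of rank $k$ lies below another, since that would put a member at distance at least $kw$ from the upper one. Each has $w$ descendants that are $(k-1)$-tested. Thus, for $2\le k<t$,
$$\mathbb E X_{k-1}\ge\frac{w}{2t}\,\mathbb E X_k=2\,\mathbb E X_k.$$
Finding a member at depth $h-1$ forces $X_{t-1}\ge1$. This has probability at most $2^{-(t-2)}hT$, which is at most $\frac12$ if $T\le2^{t-3}/h$.

In that case, with probability at least $\frac14$, the nonroot endpoint has rank $t$ and the predictor receives the same input and answers under both directions of the edge. It errs under at least one of them. Its error probability is then at least $\frac18>\frac1{10}$, a contradiction. Hence $T>2^{t-3}/h$, and any $c<1/13$ works for large $t$. ∎

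## 4 Reinforcement Learning Results

We now apply Theorem 1 to the two tasks addressed by CNC.

### 4.1 Policy Evaluation

Let $x=(x_1,\dots,x_n)$ be any sequence of state-action pairs. Let $Z_i\sim\nu(\cdot\mid x_i)$ be independent returns, one for each pair. A compressor assigns the resulting file a length $L(x,Z)\in[0,B]$. Put $\ell:=L(x,\cdot)$ and define the *conditional redundancy*
$$\Delta(x):=\mathbb E\,\bar\ell(Z)-\sum_{i=1}^nH\big(\nu(\cdot\mid x_i)\big),$$
where $H$ denotes entropy.

Adding any function of $x$ to $L$ leaves $\Delta$ unchanged, so inefficiency that concerns the states alone costs nothing. If the inputs $X$ are random and $L$ is a prefix code, then $\mathbb E\Delta(X)$ is at most the ordinary redundancy $\mathbb EL-H(X,Z)$. This follows from Gibbs' inequality applied to the subprobability $x\mapsto\sum_ze^{-L(x,z)}$.

Let $\hat Q_i$ be the mean of the distribution $p_i(\cdot\mid Z_{-i})$ given by Algorithm 1.

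**Theorem 3.** *For every $x$ and every compressor, with probability at least $1-2^{-N}$ over the seeds,*
$$\frac{2}{m^2n}\sum_{i=1}^n\mathbb E\big(\hat Q_i-Q^\pi(x_i)\big)^2\ \le\ \frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(\nu(\cdot\mid x_i)\,\big\|\,p_i(\cdot\mid Z_{-i})\big)\ \le\ \frac{\Delta(x)}n+\epsilon.$$

*Proof.* Since $Z_i$ is independent of $Z_{-i}$, the expected loss at position $i$ is $H(\nu(\cdot\mid x_i))$ plus the expected divergence. Taking expectations in Theorem 1 gives the second inequality. The first is Pinsker's inequality. ∎

The inputs here need not be stationary or exchangeable, and the compressor may exploit their order. For example, they may form a grid whose table of returns is stored with a lossless image codec.

For a single trajectory, assume that every stationary policy $\pi$ has a stationary state distribution $d^\pi$. Assume also that, from any start, the law of the state after $\tau$ steps is within $\beta(\tau)$ of $d^\pi$ in total variation.

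To collect a record, follow $\pi$ for $\tau$ steps, take a uniformly random action, and follow $\pi$ until the return of that action is known. Collect $n-1$ records. To estimate $Q^\pi(s,a)$, insert $(s,a)$ at a uniformly chosen position with its return masked, and let $\hat Q(s,a)$ be the predicted mean.

Let $\Delta_\pi$ be the mean of $\Delta(X)$ when the inputs are drawn independently from $d^\pi\times\mathrm{Unif}(\mathcal A)$. For a fresh pair $(S,A)$ with this law,
$$\mathbb E\big(\hat Q(S,A)-Q^\pi(S,A)\big)^2\le\frac{m^2}{2}\Big(\frac{\Delta_\pi}n+2\epsilon+2n\beta(\tau)\Big). \tag{7}$$
To see this, couple the records to independent ones, which fails with probability at most $n\beta(\tau)$. Theorem 3 applies to the independent records, except with probability $2^{-N}\le\epsilon/2$. Either failure costs at most $m^2$.

In particular, if $\beta(\tau)\to0$, then any compressor with redundancy $o(n)$ yields consistent value estimates for suitable $\epsilon\to0$ and $\tau\to\infty$. This includes the Lempel-Ziv code of Section 2.3.

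### 4.2 On-policy Control

We combine (7) with the exponential-weights policy iteration of Even-Dar, Kakade, and Mansour (2009). In phase $k=1,\dots,K$, the agent computes $\hat Q_k$ as above for the policy
$$\pi_k(a\mid s)\propto\exp\Big(\eta\sum_{k'<k}\hat Q_{k'}(s,a)\Big),\qquad\eta:=\frac1m\sqrt{\frac{8\ln|\mathcal A|}{K}}.$$
Let $g(\pi)$ denote the long-run average reward of $\pi$.

**Theorem 4.** *Let $\pi^*$ be a stationary policy such that $\sum_s d^{\pi^*}(s)^2/d^\pi(s)\le\kappa$ for every stationary $\pi$. Put $\bar\Delta:=\frac1K\sum_k\mathbb E\Delta_{\pi_k}$. Then*
$$g(\pi^*)-\frac1K\sum_{k=1}^K\mathbb E\,g(\pi_k)\le\beta(m-1)+m\sqrt{\frac{\ln|\mathcal A|}{2K}}+m\sqrt{\kappa|\mathcal A|\Big(\frac{\bar\Delta}n+2\epsilon+2n\beta(\tau)\Big)}.$$

*Proof.* Draw $S\sim d^{\pi^*}$. One step of $\pi^*$ earns $g(\pi^*)$ on average and preserves this distribution. Hence, for any $\pi$, the quantity
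$$\mathbb E\sum_a\big(\pi^*(a\mid S)-\pi(a\mid S)\big)\,Q^\pi(S,a) \tag{8}$$
equals $g(\pi^*)$ minus the expected $m$th reward of $\pi$ started from $S$. It is therefore at least $g(\pi^*)-g(\pi)-\beta(m-1)$.

Take $\pi=\pi_k$ and replace $Q^{\pi_k}$ by $\hat Q_k$ in (8). For arbitrary gains in $[0,m]$, exponential weights with this $\eta$ has regret at most $m\sqrt{K\ln|\mathcal A|/2}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Applying this at each state gives the second term.

Write $e_k:=\hat Q_k-Q^{\pi_k}$. The replacement changes the sum in (8) at state $s$ by at most
$$\max_a e_k(s,a)-\min_a e_k(s,a)\le\Big(2\sum_a e_k(s,a)^2\Big)^{1/2}.$$
By Cauchy-Schwarz, its mean under $d^{\pi^*}$ is at most $\big(2\kappa\sum_{s,a}d^{\pi_k}(s)\,e_k(s,a)^2\big)^{1/2}$. Inequality (7) and Jensen's inequality give the last term. ∎

## 5 Discussion and Limitations

Theorem 1 is a computational form of Han's inequality, $\sum_iH(Z_i\mid Z_{-i})\le H(Z)$. It applies to any source, however dependent its symbols. For a fixed alphabet and fixed $\epsilon$, suppose that every quasi-polynomial masked predictor has expected total loss at least $k$. Then every polynomial-time prefix code has expected length at least $k-\epsilon n$ for large $n$. Haitner, Mazor, and Silbak (2023) studied the opposite direction, deriving next-block pseudoentropy from incompressibility.

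The main limitation is the running time. Algorithm 1 nests its simulations to polylogarithmic depth, so it is a reduction rather than a practical replacement for CNC. Theorem 2 rules out time polynomial in both $n$ and $1/\epsilon$. It leaves open whether polynomial time is possible for each fixed $\epsilon$.

The control guarantee relies on mixing and on the coverage constant $\kappa$. It does not address tasks that need directed exploration.

## 6 Closing Remarks

We have shown that the code lengths of any compressor can be converted, in quasi-polynomial time, into masked predictions that match its performance up to $\epsilon$ per symbol on every string. For value estimation, this replaces the assumption of consistent conditional probabilities by the one property that a compressor is designed to have, namely short codes.

Two questions seem the most pressing. The first is the exact complexity of masked prediction at fixed accuracy. The second is whether the subroutines of Algorithm 1 can be replaced by learned function approximators. Lemma 3 allows approximate rollout values, so an accurate approximator would remove the nested simulation while keeping the guarantee.
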